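# Sparsity patterns on which the projection onto the positive semidefinite cone is uniformly Lipschitz

Claude

*Autonomous unpublished manuscript*

**MSC:** 15A60, 15B48, 47A55, 65F60

**Keywords:** Positive semidefinite cone; Projection; Spectral norm; Sparse matrices; Banded matrices

**Abstract.** In the spectral norm, the projection of $n\times n$ symmetric matrices onto the positive semidefinite cone has a Lipschitz constant of order $\log n$. We determine when sparsity removes this growth. For pairs of real symmetric matrices with a common sparsity pattern and arbitrary diagonals, the constant is bounded over a family of patterns if and only if their graphs do not contain arbitrarily long combs. No spectral gap is assumed. In particular, a narrow band is not enough. The constant has the full order $\log n$ for every semi-bandwidth $b\ge3$. For $b=2$ its order is at least $\sqrt{\log n}$, and it is $\log n$ if complex Hermitian matrices are allowed.

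---

Let $A$ be a real symmetric matrix of order $n$, and let $A_+$ be its projection onto the positive semidefinite cone, obtained by replacing the negative eigenvalues with zero. Francisco and Gonçalves [8] compute $A_+$ by a polynomial fixed-point iteration that is designed for sparse banded matrices. We ask whether such structure also makes $A_+$ less sensitive to errors in $A$. Errors are measured in the spectral norm $\|\cdot\|$, which governs the action of $A_+$ on a vector.

For a graph $G$ on $n$ vertices, let $\mathcal S(G)$ be the space of real symmetric matrices whose nonzero off-diagonal entries lie on edges of $G$. The quantity of interest is

$$\kappa(G)=\sup\left\{\frac{\|A_+-A'_+\|}{\|A-A'\|}\;:\;A,A'\in\mathcal S(G),\ A\ne A'\right\}. \tag{1}$$

In the Frobenius norm the projection is nonexpansive. Goulart, Nakatsukasa and Rontsis [9] derive gap-independent error bounds from this fact, and they observe that the argument fails in the spectral norm. Indeed, Kato [10], following McIntosh [13], showed that no dimension-free bound holds for dense matrices. One always has

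$$\kappa(G)\le C(1+\log n), \tag{2}$$

see [1, Eq. (1.2)], and this order is attained by complete graphs [6]. Kosaki [11] characterized the unitarily invariant norms for which the dependence on $n$ disappears.

The purpose of this work is to characterize the patterns for which it disappears. A *comb with $N$ teeth* in $G$ is a path, not necessarily induced, together with $N$ pairwise disjoint edges that have exactly one endpoint on the path. The other endpoints are the *teeth*. Let $\gamma(G)$ be the largest number of teeth of a comb in $G$. For every graph with at least one edge we prove

$$\tfrac1{10}\sqrt{\lfloor\log_2\gamma(G)\rfloor}\;\le\;\kappa(G)\;\le\;\exp\big(C\gamma(G)^3\big), \tag{3}$$

with an absolute constant $C$. Thus long combs are the only obstruction. We also show that (2) is sharp already for semi-bandwidth three. Seven diagonals can therefore be as sensitive, up to a constant factor, as a dense matrix.

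The link between the projection and triangular truncation is classical [6]. The lower bounds combine it with the structure of rational Krylov bases [7], which we use to make the Haar system appear in the eigenvectors of a comb. The upper bound uses a device from the matrix Carleson embedding theorems of Nazarov, Pisier, Treil and Volberg [14] and Culiuc and Treil [5]. At a tridiagonal Toeplitz matrix, that bound is a discrete relative of Calderón's commutator theorem [4].

Section 1 fixes the notation. The two sides of (3) are proved in Sections 2 and 3. Banded matrices are treated in Section 4, and the iteration of [8] in Section 5. Section 6 states what remains open.

## 1. Notation and preliminaries

The letter $C$ denotes absolute constants, which may change from line to line. We write $\mathbf 1$ for the vector of ones and $\operatorname{tri}(X)$ for the upper triangular part of $X$, diagonal included. The analogue of (1) for complex Hermitian matrices is $\kappa^{\mathbb C}(G)$.

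Let $A$ be nonsingular, with orthonormal eigenpairs $(\lambda_i,q_i)$. The projection is differentiable at $A$. By the Daleckii–Krein formula [2, Section V.3], its derivative $\mathcal D(A,V)$ in the direction $V$ satisfies

$$q_i^\top\mathcal D(A,V)q_j=\psi(\lambda_i,\lambda_j)\,q_i^\top Vq_j,\qquad \psi(\lambda,\mu)=\frac{\lambda_++\mu_+}{|\lambda|+|\mu|}. \tag{4}$$

If $A,V\in\mathcal S(G)$, then $\|\mathcal D(A,V)\|\le\kappa(G)\|V\|$.

Let $H$ be a nonsingular real symmetric matrix indexed by a set $\mathcal T$ of vertices. We call $H$ *attainable* if $H^{-1}\oplus0$ is a limit of inverses of matrices in $\mathcal S(G)$. Nonsingular limits of attainable matrices are attainable.

**Proposition 1.1.** *If $H$ is attainable, $V$ is indexed by $\mathcal T$ and $V\oplus0\in\mathcal S(G)$, then $\|\mathcal D(H,V)\|\le\kappa(G)\|V\|$. The same holds for Hermitian $V$ with $\kappa^{\mathbb C}(G)$.*

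**Proof.** Pass to a subsequence along which the eigenvector matrices converge. Then $|\mathcal T|$ of the eigenpairs converge to a full orthonormal system of eigenpairs of $H$. The corresponding principal submatrix of (4) has norm at most $\kappa(G)\|V\|$, or $\kappa^{\mathbb C}(G)\|V\|$ in the Hermitian case. It converges to the matrix of $\mathcal D(H,V)$. □

## 2. Patterns that contain a comb

Let $N=2^\ell$. The teeth $p_0,\dots,p_{N-1}$ of a comb are always numbered in their order along the path.

**Proposition 2.1.** *Every nonsingular matrix of the form*

$$H=\operatorname{diag}(\lambda_x)+\big(\alpha_{\min\{x,y\}}\beta_{\max\{x,y\}}\big)_{x,y=0}^{N-1} \tag{5}$$

*is attainable on the teeth of a comb with $N$ teeth. On the teeth of two vertex-disjoint such combs, $H\oplus H$ is attainable.*

**Proof.** Number the vertices of the path $1,2,\dots$, and give the pair $(\alpha_x,\beta_x)$ to the vertex where $p_x$ is attached. Give arbitrary pairs to the other path vertices. Denote the resulting pairs by $(\tilde\alpha_i,\tilde\beta_i)$, and put $r_i=\tilde\alpha_i/\tilde\beta_i$ and $r_0=0$. After an arbitrarily small perturbation, $\tilde\beta_i\neq0$ and $r_i\ne r_{i-1}$ for all $i$. Then

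$$\Gamma=\big(\tilde\alpha_{\min\{i,j\}}\tilde\beta_{\max\{i,j\}}\big)=\operatorname{diag}(\tilde\beta)\,L\,\operatorname{diag}(r_i-r_{i-1})\,L^\top\operatorname{diag}(\tilde\beta),$$

where $L$ is the lower triangular matrix of ones. Since $L^{-1}$ is bidiagonal, $\Gamma^{-1}$ is tridiagonal.

Let $Y$ be the zero–one matrix that joins each tooth to its path vertex. The matrix

$$\begin{bmatrix}\operatorname{diag}(\lambda_x)&\tau Y\\ \tau Y^\top&-\tau^2\Gamma^{-1}\end{bmatrix}$$

has the pattern of the comb. Its Schur complement on the teeth is $\operatorname{diag}(\lambda_x)+Y\Gamma Y^\top=H$, so its inverse tends to $H^{-1}\oplus0$ as $\tau\to\infty$. For two combs, take a direct sum. Every unused vertex of $G$ receives the diagonal entry $\tau$. □

List the dyadic subintervals of $\{1,\dots,N\}$ with at least two points as $J_1,\dots,J_{N-1}$, in depth-first order with left halves first. Write $J^-$ and $J^+$ for the left and right halves of $J$. Each interval precedes its subintervals, and $J_{x+1}=J_x^-$ when $|J_x|\ge4$. The Haar basis of $\mathbb R^N$ is

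$$h_0=N^{-1/2}\mathbf 1,\qquad h_x=|J_x|^{-1/2}\big(\mathbf 1_{J_x^-}-\mathbf 1_{J_x^+}\big).$$

For a matrix $U$ of order $N$, put $\widehat U=\sum_{x,y}U_{xy}h_xh_y^\top$.

**Proposition 2.2.** *The inequality $\|\operatorname{tri}(\widehat U)\|\le2\kappa(G)\|U\|$ holds in each of the following cases.*

*(a) $G$ contains a comb with teeth $p_x$, the matrix $U$ is real symmetric, and $U_{xy}=0$ unless $x=y$ or $p_xp_y$ is an edge.*

*(b) $G$ contains vertex-disjoint combs with teeth $p_x$ and $p'_x$, the matrix $U$ is real, and $U_{xy}=0$ unless $p_xp'_y$ is an edge.*

*Case (a) also holds for Hermitian $U$ with $\kappa^{\mathbb C}(G)$.*

**Proof.** Fix signs $\sigma_1,\dots,\sigma_N$ and a small $\delta>0$. Let $\mu_x=\max J_x^-$, and set

$$D=\operatorname{diag}(d_k),\quad d_k=\sigma_k\delta^{2k},\qquad \lambda_0=0,\quad \lambda_x=\delta^{2\mu_x+1}\quad(x\ge1).$$

Consider the vectors $v_0=\mathbf 1$ and $v_x=\lambda_x(\lambda_xI-D)^{-1}\mathbf 1$. As $\delta\to0$, each $v_x$ with $x\ge1$ tends to the indicator of $\{k>\mu_x\}$.

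The limits of $v_0,\dots,v_x$ form a basis of the vectors that are constant on the intervals left after bisecting $J_1,\dots,J_x$. So do $h_0,\dots,h_x$. Hence, with suitable signs, the Gram–Schmidt process applied to the $v_x$ gives orthonormal vectors $w_x\to h_x$.

Let $W=[w_0\ \cdots\ w_{N-1}]$ and $H=W^\top DW$. We check the known fact [7] that $H$ has the form (5). For $1\le y\le x$,

$$(D-\lambda_xI)v_y=(\lambda_y-\lambda_x)v_y-\lambda_y\mathbf 1 .$$

Also $(D-\lambda_xI)v_0=D\mathbf 1-\lambda_xv_0$. Therefore

$$(D-\lambda_xI)w_x\in\alpha_xD\mathbf 1+\operatorname{span}\{w_0,\dots,w_{x-1}\}$$

for some scalar $\alpha_x$. Taking inner products with $w_y$, $y\ge x$, gives (5) with $\beta_y=w_y^\top D\mathbf 1$.

Apply Propositions 2.1 and 1.1. In case (a), use $H$ and $V=U$. In case (b), use $H\oplus H$ and $V=\begin{bmatrix}0&U\\U^\top&0\end{bmatrix}$, and take the upper right block. In both cases (4) gives

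$$\Big\|\big(\psi(d_k,d_l)\,(WUW^\top)_{kl}\big)_{k,l}\Big\|\le\kappa(G)\|U\|.$$

As $\delta\to0$, the entries tend to $\frac12(1+\sigma_{\min\{k,l\}})\widehat U_{kl}$. Multiply the limit on the left by $\operatorname{diag}(\sigma_k)$ and average over all choices of signs. The result is $\frac12\operatorname{tri}(\widehat U)$. □

**Theorem 2.1.** *If $\gamma(G)\ge2^\ell$, then $\kappa(G)\ge\sqrt\ell/10$. This remains true if only diagonal differences $A-A'$ are allowed in (1).*

**Proof.** Take $U$ diagonal, with independent random signs. On $J_x^+$, the entries of $\operatorname{tri}(h_xh_x^\top)\mathbf 1$ are $i/|J_x|$ for $i=1,\dots,|J_x|/2$. Their squares add up to at least $|J_x|/24$. Thus

$$\mathbb E\,\|\operatorname{tri}(\widehat U)\mathbf 1\|^2\ge\sum_{x\ge1}\frac{|J_x|}{24}=\frac{N\ell}{24}.$$

Some choice of signs therefore has $\|\operatorname{tri}(\widehat U)\|\ge\sqrt{\ell/24}$, and Proposition 2.2(a) applies. Only derivatives in diagonal directions were used. □

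## 3. Perturbation analysis

### 3.1. Reduction to a triangular truncation

For a symmetric matrix $A$ and $t>0$, let

$$P(t)=t^2(A^2+t^2I)^{-1},\qquad Q(t)=tA(A^2+t^2I)^{-1}.$$

Fix scales $t_k=2^{-k}t_0$, $k=0,\dots,m$. Write $P_k=P(t_k)$ and $Q_k=Q(t_k)$, and let $E_k$ be the spectral projector of $A$ for $[-t_k,t_k]$. Sums and products of sequences of matrices are taken term by term.

A *chain* is a sequence of symmetric matrices with $I\succeq X_0\succeq\dots\succeq X_m\succeq0$. A *weight* is a sequence $S_k\succeq0$ with $\sum_kS_k\preceq I$. For any sequence $Y$, define the seminorms

$$[\![Y]\!]^2=\sup_{\|f\|=1}\sum_k\|Y_kf\|^2,\qquad |Y|_S^2=\sup_{\|f\|=1}\sum_k\langle S_kY_kf,Y_kf\rangle .$$

Then $|Y|_S\le[\![Y]\!]$ and $|I|_S\le1$.

The function $\omega_t(\lambda)=\min\{t/|\lambda|,|\lambda|/t\}$ satisfies

$$\int_0^\infty\omega_t(\lambda)^2\,\frac{dt}t\le1,\qquad\sum_k\omega_{t_k}(\lambda)^2\le3 . \tag{6}$$

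As functions of an eigenvalue, $Q_k$ and $P_k-E_k$ are bounded in modulus by $\omega_{t_k}$. Hence $[\![Q]\!]\le C$ and $[\![P-E]\!]\le C$.

For symmetric $V$ with $\|V\|\le1$, put

$$\Lambda(X,Y)=\sum_{k=1}^m(X_{k-1}-X_k)VY_k .$$

If $X$ is a chain, then $S_0=0$, $S_k=V(X_{k-1}-X_k)V$ is a weight. The Cauchy–Schwarz inequality gives

$$\|\Lambda(X,Y)\|\le|Y|_S\le[\![Y]\!]. \tag{7}$$

The first inequality is an equality when the $X_k$ are projectors.

If $X$ and $Y$ are both chains, summation by parts gives

$$\Lambda(X,Y)+\Lambda(Y,X)^\top=X_0VY_0-X_mVY_m-\sum_{k=1}^m(X_{k-1}-X_k)V(Y_{k-1}-Y_k).$$

Each of the three terms on the right has norm at most one, so

$$\|\Lambda(X,Y)\|\le3+\|\Lambda(Y,X)\|. \tag{8}$$

Let $\rho(G)$ be the supremum of $1+\|\Lambda(E,E)\|$ over all $t_0$, $m$ and $A,V\in\mathcal S(G)$ with $\|V\|\le1$. It does not increase on passing to a subgraph, and it equals its maximum over the connected components.

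**Proposition 3.1.** *For every graph, $\kappa(G)\le C\rho(G)$.*

**Proof.** By homogeneity, let $A'=A+V$ with $\|V\|=1$. We have $A_+=(A+|A|)/2$ and

$$|A'|-|A|=\frac2\pi\int_0^\infty\big(P(t)-P'(t)\big)\,dt,$$

where primes refer to $A'$. The integrand has norm at most one. Since $t(A-\mathrm itI)^{-1}=Q(t)+\mathrm iP(t)$, two applications of the resolvent identity give

$$\big\|P(t)-P'(t)-t^{-1}\big(Q(t)VP(t)+P(t)VQ(t)\big)\big\|\le t^{-2}.$$

It therefore suffices to bound $\int_1^{2^m}Q(t)VP(t)\,dt/t$ uniformly in $m$.

Take $t_0=2^m$, and replace $P(t)$ by $E_k$ on $[t_k,t_{k-1}]$. As functions of an eigenvalue, $Q(t)$ and $P(t)-E_k$ are bounded there by $C\omega_t$. By (6) and Cauchy–Schwarz, the integral changes by at most $C$.

The new integral equals $\frac\pi2\operatorname{sgn}(A)\Lambda(X,E)$, where $X_k=\frac2\pi\arctan(t_k/|A|)$, taken to be one on $\ker A$. This $X$ is a chain, and $[\![X-E]\!]\le C$ by (6). Now (8) and (7) give $\|\Lambda(X,E)\|\le C+\|\Lambda(E,E)\|$. □

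### 3.2. Galerkin sequences

Let $I\preceq T_0\preceq\dots\preceq T_m$, and let $L_0\supseteq\dots\supseteq L_m$ be subspaces. Their *Galerkin sequence* $R$ is defined by

$$R_kf\in L_k,\qquad\langle T_kR_kf,v\rangle=\langle f,v\rangle\quad(v\in L_k).$$

Thus $R_k$ is symmetric and

$$\langle R_kf,f\rangle=\max_{u\in L_k}\big(2\langle f,u\rangle-\langle T_ku,u\rangle\big),$$

so $R$ is a chain. Set $T_{-1}=I$ and $L_{-1}=\mathbb R^n$. Using $R_kf$ as a trial vector at step $k-1$ and summing over $k$, we obtain

$$\sum_{k=0}^m\langle(T_k-T_{k-1})R_kf,R_kf\rangle\le\|f\|^2. \tag{9}$$

Moreover, $R_kf$ is the $T_k$-orthogonal projection of $u=T_k^{-1}f$ onto $L_k$. Hence

$$\|u-R_kf\|^2\le\langle T_k(u-v),u-v\rangle\qquad(v\in L_k). \tag{10}$$

The next proof adapts the parameter argument of [5,14].

**Proposition 3.2.** *Let $S$ be a weight and $M_k=\sum_{j\le k}S_j$. Suppose that for each $k$ there is a partition of the coordinates for which $T_k$, $S_k$, $M_k$ and the projector onto $L_k$ are block diagonal. Suppose also that, in each block, the quadratic form of $M_k$ has rank at most $r$ on $L_k$. Then $|R|_S\le C_r$, where $C_r$ depends only on $r$.*

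**Proof.** For $0\le s\le1$, let $u_k(s)$ be the Galerkin solution for $T_k+sM_k$ and $L_k$. By (9),

$$\sum_ks\,\|S_k^{1/2}u_k(s)\|^2\le\|f\|^2. \tag{11}$$

On one block, simultaneous diagonalization of the two forms gives

$$u_k(s)=\sum_i\frac{\langle f,v_i\rangle v_i}{1+s\mu_i},\qquad0\le\mu_i\le1,$$

with at most $r$ nonzero $\mu_i$. Hence $p(s)=\prod_i(1+s\mu_i)\,S_k^{1/2}u_k(s)$ is a vector polynomial of degree at most $r$. Equivalence of norms on scalar polynomials of this degree, applied to each entry, yields on that block

$$\|p(0)\|^2\le c_r\int_0^1s\|p(s)\|^2\,ds\le4^rc_r\int_0^1s\,\|S_k^{1/2}u_k(s)\|^2\,ds .$$

Sum over the blocks and over $k$, and use (11). □

### 3.3. Adding a vertex

**Proposition 3.3.** *If $A,A'$ are symmetric and $F=A'-A$ has rank at most two, then $|E'|_S\le C(1+|E|_S)$ for every weight $S$, whatever the size of $F$.*

**Proof.** We start with an observation. Let $Y$ be a chain of projectors. Let $R$ be a Galerkin sequence such that $\operatorname{ran}Y_k$ is a subspace of $L_k$ of codimension at most six. Then

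$$|(I-Y)R|_S\le C(1+|Y|_S). \tag{12}$$

Indeed, the matrices $(1+|Y|_S)^{-2}(I-Y_k)S_k(I-Y_k)$ form a weight whose $k$-th partial sum annihilates $\operatorname{ran}Y_k$. So Proposition 3.2 applies with a single block.

Now let $Y_k$ project onto $\operatorname{ran}E_k\cap\ker F$. Reverse the order of the indices. Apply (12) to the chain $I-E$ and to the Galerkin sequence $I-Y$, for which $T_k=I$. This bounds $|E-Y|_S$, and so

$$|Y|_S\le C(1+|E|_S).$$

Return to the original order, and put

$$\mathcal W_k=\{w\in\ker E_k:Fw=FAw=0\},\qquad L_k=(A^2\mathcal W_k)^\perp,\qquad T_k=I+A'^2/t_k^2 .$$

The spaces $L_k$ decrease and contain $\operatorname{ran}Y_k$ with codimension at most six. Hence (12) holds for their Galerkin sequence $R$.

On $\mathcal W_k$ we have $A'w=Aw$, $A'^2w=A^2w$ and $\|A'w\|\ge t_k\|w\|$. Given $u=P'_kf$, choose $w\in\mathcal W_k$ so that $A'w$ is the orthogonal projection of $A'u$ onto $A'\mathcal W_k$. Then $u-w\in L_k$, and (10) gives

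$$\|(P'_k-R_k)f\|^2\le2\|A'u\|^2/t_k^2=2\|Q'_kf\|^2.$$

Also, $\|A'Y_k\|\le t_k$ and $I-P'_k=A'Q'_k/t_k$. Hence $\|Y_k(I-P'_k)f\|\le\|Q'_kf\|$. We have now bounded $|\cdot|_S$ on every term of

$$E'=(E'-P')+(I-Y)(P'-R)+(I-Y)R+Y-Y(I-P').\qquad\square$$

**Proposition 3.4.** *For every vertex $v$, $\rho(G)\le C\rho(G-v)$.*

**Proof.** Let $A',V'\in\mathcal S(G)$ with $\|V'\|\le1$. Obtain $A,V$ by setting row and column $v$ to zero.

In an eigenbasis of $A'$, forming $\Lambda(E',E')$ amounts to deleting entries of the perturbation. Replacing $V'$ by $V$ therefore changes it by at most $\|V'-V\|_F\le\sqrt2$. For $V$, Proposition 3.3, the equality case of (7), and (8) give

$$1+\|\Lambda(E',E')\|\le C\big(1+\|\Lambda(E',E)\|\big)\le C\big(1+\|\Lambda(E,E')\|\big)\le C\big(1+\|\Lambda(E,E)\|\big).$$

The last expression is at most $C\rho(G-v)$. □

### 3.4. Paths

The induction on vertices starts from a path. In this subsection $A$ is tridiagonal, $a_x=A_{x,x+1}$ and $a_0=a_n=0$.

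For an integer interval $J=[p,q]$, let $\mathcal U(J)$ be the space of vectors supported in $[p+2,q-2]$. Let $\nu_t(J)$ be the largest dimension of a subspace of $\mathcal U(J)$ on which $\|A\varphi\|\le t\|\varphi\|$. Adding a point to $J$ raises $\nu_t$ by at most one. For adjacent intervals,

$$\nu_t(J\cup J')\le\nu_t(J)+\nu_t(J')+4. \tag{13}$$

Indeed, $\mathcal U(J)\oplus\mathcal U(J')$ has codimension at most four in $\mathcal U(J\cup J')$, and the form $\|A\varphi\|^2-t^2\|\varphi\|^2$ splits on it.

Write $[u,v]_x=a_x(u_xv_{x+1}-u_{x+1}v_x)$ and $\nabla j_x=j_x-j_{x-1}$. Then

$$\nabla[u,v]_x=u_x(Av)_x-(Au)_xv_x.$$

In particular, $j=[Az,z]$ satisfies

$$\nabla j_x=(Az)_x^2+z_x^2\qquad\text{whenever }z_x\,(z+A^2z)_x=0. \tag{14}$$

**Proposition 3.5.** *Let $J=[p,q]$ with $\nu_1(J)\ge1$, and let $(z+A^2z)_x=0$ for $p<x<q$. Put $j=[Az,z]$ and $\zeta^2=\sum_{x\in J}z_x^2$. Then $j_p\le20\zeta^2$ and $-j_{q-1}\le20\zeta^2$.*

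**Proof.** By reflection it suffices to prove the first bound, and we may assume $j_p>0$. Choose a unit vector $\varphi\in\mathcal U(J)$ such that $g=A\varphi$ has norm at most one. Let $w=Az$, $\alpha=[\varphi,z]$ and $\beta=[\varphi,w]$. Both $\alpha$ and $\beta$ vanish at $p$ and at $q-1$. For $p<x<q$,

$$\nabla j=w^2+z^2,\qquad\nabla\alpha=\varphi w-gz,\qquad\nabla\beta=-\varphi z-gw .$$

So $j$ is nondecreasing, and Cauchy–Schwarz gives $\alpha_x^2,\beta_x^2\le2j_x$. Expanding a determinant with a repeated row gives

$$j_y\varphi_x=\alpha_yw_x-\beta_yz_x,\qquad y\in\{x-1,x\}. \tag{15}$$

Using (15) with $y=x-1$, we find

$$\nabla\Big(\frac\alpha j\Big)_x=-z_x\left(\frac{\beta_{x-1}w_x+\alpha_{x-1}z_x}{j_xj_{x-1}}+\frac{g_x}{j_x}\right).$$

The square of the first fraction in parentheses is at most $4j_x^{-1}(j_{x-1}^{-1}-j_x^{-1})$. Summing over $y<x<q$ and applying Cauchy–Schwarz, we get $|\alpha_y|/j_y\le3\zeta/j_y$. Thus $|\alpha_y|\le3\zeta$.

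Finally, $\sum_{p<x<q}w_x^2/j_x^2\le1/j_p$. Hence (15) with $y=x$ yields $1=\|\varphi\|\le(3+\sqrt2)\zeta/\sqrt{j_p}$. □

**Proposition 3.6.** *If $G$ is a path, then $\rho(G)\le C$.*

**Proof.** A symmetric tridiagonal contraction is the sum of two such contractions, each vanishing on all edges $\{x,x+1\}$ with $x$ of one parity. So we may assume that $V$ vanishes on the edges of one parity. Call these edges admissible. We shall approximate $E$ by a combination of four block diagonal chains with blocks of bounded rank.

*Step 1: cuts.* We construct sets $\mathcal F_0\supseteq\dots\supseteq\mathcal F_m$ of admissible edges, called cuts. Each cut has a fixed color $0$, $1$ or $2$. The intervals into which $\mathcal F_k$ divides the path are called cells. We require that:

(i) the colors in $\mathcal F_k$ repeat cyclically from left to right;

(ii) every cell $K$ has $\nu_{t_k}(K)\le66$;

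(iii) if $\mathcal F_k\ne\emptyset$, every cell is the union of two adjacent intervals, its halves, each with $\nu_{t_k}\ge1$.

Start with no cuts and proceed for $k=m,\dots,0$. In each current cell, repeatedly split off the shortest initial interval that has $\nu_{t_k}\ge1$ and ends at an admissible edge or at the end of the cell. Each such piece has $\nu_{t_k}\le2$. If there is a piece, attach the remainder to the last one, which then has $\nu_{t_k}\le6$.

If there are at most seven pieces, leave the cell unchanged. Otherwise, group them into $3i+1$ consecutive groups of two to seven pieces, for a suitable $i$, and insert $3i$ cuts. These can be colored so that (i) persists. Property (ii) follows from (13). Property (iii) holds for new cells, and it persists for old ones because $\nu_t$ is nondecreasing in $t$.

*Step 2: localization.* For $c=0,1,2$, let $\mathcal F_k^c$ consist of the cuts in $\mathcal F_k$ whose color is not $c$. Let $\mathcal F_k^3=\mathcal F_k$ and $\mathcal F_k^4=\emptyset$. Let $Z_k^c$ be the diagonal projector that deletes the endpoints of the edges in $\mathcal F_k^c$. Define

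$$T_k^c=I+AZ_k^cA/t_k^2,\qquad u_k^c=(T_k^c)^{-1}f,\qquad y_k^c=Z_k^cAu_k^c/t_k .$$

The matrix $T_k^c$ is block diagonal for the cuts $\mathcal F_k^c$, and $u_k^4=P_kf$. Since $T_k^c-T_{k-1}^c\succeq\frac34AZ_k^cA/t_k^2$, inequality (9) gives

$$\sum_k\|y_k^c\|^2\le\tfrac43\|f\|^2. \tag{16}$$

We claim that

$$\|u_k^4-u_k^0-u_k^1-u_k^2+2u_k^3\|^2\le C\sum_{c=0}^4\|y_k^c\|^2. \tag{17}$$

Drop the index $k$ and scale so that $t_k=1$. If there are no cuts, the left side vanishes. Otherwise, since $u^c=f-Ay^c$, it equals $\|Ae\|^2$, where

$$e=y^4-y^0-y^1-y^2+2y^3.$$

The vector $y^c$ vanishes at the endpoints of $\mathcal F^c$ and satisfies $y^c+A^2y^c=Af$ at all other indices.

Divide the path at the edges that separate the two halves of each cell. Consider a resulting interval $\Omega$ that contains a cut, say of color $c$. Write $e=z'+z''$ with $z'=y^4-y^c$. Both vectors satisfy $z+A^2z=0$ away from the endpoints of all cuts. At the endpoints of the cut in $\Omega$, the vector $z'$ still satisfies this equation, while $z''$ vanishes. Thus (14) holds throughout $\Omega$ for both.

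It follows that, for $z=z'$ or $z''$, the sum $\sum_\Omega(Az)_x^2$ is at most the increase of $[Az,z]$ across $\Omega$. Apply Proposition 3.5 to the half-cell on each side of $\Omega$, and use (14) at the two points next to $\Omega$. This bounds the increase by $20\sum z_x^2$, summed over those two half-cells.

The two extreme intervals contain no cut. They are handled in the same way with any $c\le2$, since $[Az,z]$ vanishes at $0$ and $n$. Summing over $\Omega$ proves (17).

*Step 3: reduction of the rank.* Fix $c\le3$ and omit it from the notation. We use an energy-orthogonal splitting similar to that of [12]. By (i), (ii) and (13), each block $K$ of $T_k$ has $\nu_{t_k}(K)\le136$.

Start from $L_{-1}=\mathbb R^n$. For each block $K$ of $T_k$, take an orthonormal basis of $L_{k-1}\cap\mathcal U(K)$ that diagonalizes the form $\|Aw\|^2$. Let $\mathcal W_k$ be spanned by those basis vectors, from all blocks, with $\|Aw\|>t_k$. Set

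$$L_k=\{v\in L_{k-1}:\langle Av,Aw\rangle=0\text{ for all }w\in\mathcal W_k\}.$$

Then $L_{k-1}=L_k\oplus\mathcal W_k$. For $w\in\mathcal U(K)$, the vector $A^2w$ is supported in $K$. Hence, by induction, $L_k$ splits over the blocks. Its dimension in each block is at most $136+4$.

Write $u_k=v+\sum_{j\le k}w_j$ with $v\in L_k$ and $w_j\in\mathcal W_j$. The vectors $Aw_j$ are orthogonal to one another and to $Av$, and $Z_kAw_j=Aw_j$. Therefore $\sum_j\|Aw_j\|^2\le t_k^2\|y_k\|^2$, and

$$\|u_k-v\|\le\sum_{j\le k}\|Aw_j\|/t_j\le\sqrt{4/3}\,\|y_k\|.$$

By (10), the Galerkin sequence $R^c$ of $T_k^c$ and $L_k$ satisfies $\|u_k^c-R_k^cf\|^2\le\frac73\|y_k^c\|^2$. Together with (16), (17) and $[\![P-E]\!]\le C$, this gives

$$[\![E-R^0-R^1-R^2+2R^3]\!]\le C. \tag{18}$$

*Step 4: conclusion.* Use (18) with (7), then (8), and then (18) with (7) again. We obtain

$$\|\Lambda(E,E)\|\le C+C\max_{c,c'\le3}\|\Lambda(R^c,R^{c'})\|.$$

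Any two of the families $\mathcal F^0,\dots,\mathcal F^3$ share a color. The cuts of that color give partitions that become coarser as $k$ increases, and each of their blocks contains at most three cells. The matrices $V$, $R_k^c$ and $T_k^{c'}$ are block diagonal for the $k$-th partition. The Galerkin space of $R_k^{c'}$ splits accordingly, with dimension at most $420$ per block.

Proposition 3.2 therefore applies to $R^{c'}$ with the weight $S_k=V(R_{k-1}^c-R_k^c)V$. By (7), $\|\Lambda(R^c,R^{c'})\|\le C$. □

### 3.5. General patterns

It remains to reduce a graph without long combs to paths. The argument below bounds its elimination distance to paths, in the sense of [3].

**Theorem 3.1.** *Inequalities (3) hold for every graph with at least one edge. Consequently, $\kappa$ is bounded on a family of graphs if and only if $\gamma$ is bounded on that family.*

**Proof.** The lower bound is Theorem 2.1. For the upper bound, let $\gamma=\gamma(G)$. By Proposition 3.1 it suffices to bound $\rho(G)$, and we may assume that $G$ is connected.

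Let $\pi$ be a path in $G$. A matching of edges with exactly one endpoint on $\pi$ has size at most $\gamma$. By Kőnig's theorem, some set of at most $\gamma$ vertices meets all such edges.

Next consider the chords of $\pi$, that is, the edges joining nonconsecutive vertices of $\pi$. Suppose that $q$ chords span pairwise edge-disjoint subpaths. Replace each subpath by its chord, and use its first skipped vertex as a tooth. This gives a comb with $q$ teeth, so $q\le\gamma$.

By the greedy procedure for piercing intervals, there are at most $\gamma$ edges of $\pi$ such that every chord spans one of them. The chords spanning a given edge have exactly one endpoint on an initial subpath of $\pi$, so at most $\gamma$ vertices meet them all. Altogether, at most $\gamma+\gamma^2$ vertices meet every chord of $\pi$ and every edge leaving $\pi$.

Deleting these vertices leaves a subgraph of the disjoint union of the path $\pi$ and the graph $G-\pi$. By Propositions 3.4 and 3.6,

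$$\rho(G)\le C^{\gamma+\gamma^2}\max\{C,\rho(G-\pi)\}. \tag{19}$$

Take a depth-first search tree of $G$, so that every edge joins a vertex to one of its ancestors. Call a vertex branching if it has at least two children. A path from the root to a leaf has at most $\gamma$ branching vertices, because each of them supplies a tooth.

Apply (19) to the tree path from the root to the first branching vertex, or to the whole tree if there is none. The components of $G-\pi$ are spanned by the remaining subtrees. Their root-to-leaf paths have one branching vertex fewer. After at most $\gamma+1$ rounds nothing is left, and $\rho(G)\le\exp(C\gamma^3)$. □

**Example 1** *(Bordered matrices).* Suppose that deleting $r$ vertices leaves disjoint paths. Any path of $G$ then splits into at most $r+1$ segments, so $\gamma(G)\le r+2(r+1)$. Hence $\kappa(G)$ is bounded in terms of $r$ alone. This covers arrowhead matrices, periodic tridiagonal matrices, and tridiagonal matrices with a dense border of fixed width.

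**Example 2** *(Trees).* A complete binary tree of height $h$ has $\gamma\ge h$. Thus $\kappa$ is unbounded even on acyclic patterns with at most four nonzero entries in each row.

## 4. Symmetric banded matrices

Let $G_{n,b}$ be the graph on $\{1,\dots,n\}$ in which distinct $i,j$ are adjacent when $|i-j|\le b$. Then $\mathcal S(G_{n,b})$ consists of the matrices of semi-bandwidth at most $b$. By Theorem 3.1, its constant is bounded for $b=1$. A wider band contains long combs and also has edges between their teeth. These edges allow perturbations that act as a dyadic shift [15].

**Theorem 4.1.** *Let $n\ge24$.*

*(a) If $b\ge3$, then $\frac1{23}\log_2(n/24)\le\kappa(G_{n,b})\le C\log n$.*

*(b) $\frac1{10}\sqrt{\log_2(n/4)}\le\kappa(G_{n,2})\le C\log n$.*

*(c) If $b\ge2$, then $\frac1{46}\log_2(n/8)\le\kappa^{\mathbb C}(G_{n,b})\le C\log n$.*

**Proof.** The upper bounds follow from (2), which also holds for Hermitian matrices.

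Let $N=2^\ell$. Define $U_{x,x+1}=1$ when $x\ge1$ and $|J_x|\ge4$, and let all other entries be zero. Then $\|U\|\le1$. For these $x$ we have $J_{x+1}=J_x^-$, and a direct summation gives

$$\sum_{k\le l}h_x(k)h_{x+1}(l)=-\frac{(|J_x|/4)^2}{\sqrt{|J_x|}\sqrt{|J_x|/2}}=-\frac{\sqrt2}{16}|J_x|.$$

There are $\ell-1$ generations of such intervals, each of total length $N$. Hence

$$\|\operatorname{tri}(\widehat U)\|\ge\frac{|\mathbf 1^\top\operatorname{tri}(\widehat U)\mathbf 1|}N=\frac{\sqrt2}{16}(\ell-1). \tag{20}$$

For (a), take the largest $N$ with $6N\le n$. Use the paths $3,6,9,\dots$ and $1,4,7,\dots$. Attach the tooth $p_x=6x+5$ to $6x+6$, and the tooth $p'_x=6x+2$ to $6x+1$. The two combs are vertex-disjoint and $p'_{x+1}-p_x=3$. Proposition 2.2(b) and (20) give $\kappa\ge\sqrt2(\ell-1)/32$.

For (b) and (c), take the largest $N$ with $2N\le n$. Use the path $1,3,5,\dots$, and attach $p_x=2x+2$ to $2x+1$. Theorem 2.1 gives (b).

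Consecutive teeth of this comb are adjacent. Moreover, $U=U_1+\mathrm iU_2$, where $U_1$ and $U_2$ are Hermitian tridiagonal contractions. Applying Proposition 2.2(a) to both gives $\|\operatorname{tri}(\widehat U)\|\le4\kappa^{\mathbb C}$, and (c) follows from (20). □

## 5. Fixed-point iteration

Fix $\alpha>0$, and let $\mathcal P(t)$ be $3t^2-2t^3$ or $10t^3-15t^4+6t^5$. For $\|A\|\le\alpha$, the method of [8] computes

$$B_0=\frac{A+\alpha I}{2\alpha},\qquad B_{k+1}=\mathcal P(B_k),\qquad A_k=B_kA,$$

and $A_k\to A_+$ by [8, Theorem 3.1]. Let $\kappa_k(G)$ be the Lipschitz constant of $A\mapsto A_k$ on $\{A\in\mathcal S(G):\|A\|\le\alpha\}$, in exact arithmetic.

**Theorem 5.1.** *For every graph, $\kappa(G)\le\sup_{k\ge1}\kappa_k(G)\le3\kappa(G)$. Hence the iterates are Lipschitz, uniformly in $k$ and over a family of patterns, if and only if $\gamma$ is bounded on the family.*

**Proof.** The first inequality follows from the convergence and the homogeneity of (1).

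For the second, write $B_k=s(A)$ and $A_k=\phi(A)$, where $\phi(\lambda)=\lambda s(\lambda)$. The polynomial $\mathcal P$ is increasing on $[0,1]$ and preserves both halves of this interval. It is convex on the left half and concave on the right. So $s$ increases from $0$ to $1$ on $[-\alpha,\alpha]$, with $\lambda s''(\lambda)\le0$ and $s'(\pm\alpha)=0$. Integration by parts gives

$$\int_{-\alpha}^\alpha|\phi''|\,d\lambda\le\int_{-\alpha}^\alpha(2s'-\lambda s'')\,d\lambda=3.$$

Since $\phi(-\alpha)=\phi'(-\alpha)=0$, we have

$$\phi(A)=\int_{-\alpha}^\alpha(A-\tau I)_+\,\phi''(\tau)\,d\tau.$$

The bound follows because $A-\tau I\in\mathcal S(G)$. □

## 6. Conclusions and future work

A family of sparsity patterns makes the projection onto the positive semidefinite cone uniformly Lipschitz in the spectral norm exactly when it has no arbitrarily long combs. The same criterion governs the polynomial fixed-point iterates. For semi-bandwidth three or more, the worst-case sensitivity has the same order as for dense matrices.

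These are worst-case statements. The matrices in the lower bounds have entries and eigenvalues of widely different magnitudes, and we make no claim about typical data.

Two quantitative questions remain open. For real pentadiagonal matrices we have only placed the constant between the orders $\sqrt{\log n}$ and $\log n$. Also, the upper bound in (3) is far from the lower one, and we do not know whether $\kappa(G)$ is bounded by a polynomial in $\gamma(G)$.
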